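# GRADIENT PROJECTION METHODS FOR QUASI-VARIATIONAL INEQUALITIES WITHOUT A LOWER BOUND ON THE STEP SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider quasi-variational inequalities in a Hilbert space with a moving set $c(x)+C_0$, where $c$ is $l$-Lipschitz. The operator need not be a gradient, but it satisfies the standard inequality for $L$-Lipschitz gradients of $\mu$-strongly convex functions. Under the sharp condition $l<2\sqrt{\mu L}/(L+\mu)$, we prove that the continuous gradient projection method converges exponentially for every constant step $\alpha>0$, and that the iterative method converges linearly for every constant step $0<\alpha\le 2/(L+\mu)$. For constant parameters with $L\ge3\mu$ and $\alpha\le 1/(2\mu)$, our rates are the exact worst-case rates. Slowly vanishing, non-summable steps are also admissible, whereas abrupt changes of the step can produce cycles.

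*Key words:* quasi-variational inequality, moving set, gradient projection, continuous method, step size, rate of convergence

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and $F:H\to H$. We are concerned with finding $x_*\in C(x_*)$ such that

$$\langle F(x_*),y-x_*\rangle\ge0\qquad\forall y\in C(x_*),\tag{1.1}$$

where $C(x)=c(x)+C_0$, the set $C_0$ is nonempty, closed and convex, and $c:H\to H$ is $l$-Lipschitz. For constant $c$ this is an ordinary variational inequality. Constraints that depend on the solution go back to the work of Bensoussan and Lions on impulse control [3].

Jaćimović and Mijajlović [5] studied continuous and iterative gradient projection methods for (1.1), assuming that for some $0<\mu\le L$ and all $u,v\in H$

$$\|F(u)-F(v)\|^2+\mu L\|u-v\|^2\le(L+\mu)\langle F(u)-F(v),u-v\rangle.\tag{1.2}$$

Put $l_*=2\sqrt{\mu L}/(L+\mu)$. Their continuous theorem requires $l<2\mu/(3L)$, and their iterative theorem requires $l<l_*/3$. In both, the step size must stay above a positive number when $l>0$. Such a lower bound appears in every convergence theorem for these methods with $l>0$ that we know of. It has a natural source: for small steps the iteration map can increase the distance to the solution.

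We show that the lower bound is nevertheless unnecessary for constant steps, on the whole range $l<l_*$. For the continuous method the upper bound is unnecessary too. The range $l<l_*$ cannot be enlarged, since uniqueness fails at $l=l_*$ [13]. We also treat slowly varying steps, which gives a method that needs no knowledge of $\mu$, $L$ or $l$.

Section 2 contains the assumptions and a contraction lemma. Section 3 describes the methods and earlier results. Section 4 contains the convergence theorems, their proofs, and examples on their sharpness.

## 2. PRELIMINARIES

Let $m=(L+\mu)/2$ and $q=(L-\mu)/(L+\mu)$. Expanding the square shows that (1.2) is equivalent to

$$\|F(u)-F(v)-m(u-v)\|\le qm\|u-v\|\qquad\forall u,v\in H.\tag{2.1}$$

The inequality $l<l_*$ means $l^2+q^2<1$. Since $l$ and $q$ are only upper bounds, we may take both positive.

**Assumption (H).** $C(x)=c(x)+C_0$ is as in Section 1, $F$ satisfies (2.1) with $m>0$, and
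$$l>0,\qquad q>0,\qquad l^2+q^2<1.$$

Any $\mu_0$-strongly monotone, $L_0$-Lipschitz operator satisfies (2.1) with $m=L_0^2/\mu_0$ and $q^2=1-\mu_0^2/L_0^2$. Our results therefore also apply to moving sets under the condition $l<\mu_0/L_0$ of Nesterov and Scrimali [10].

We write $\mathcal P_K$ for the projection onto a closed convex set $K$ and $N_K$ for its normal cone; see [2] for the standard facts of convex analysis. For every $\alpha>0$, the solutions of (1.1) are the fixed points of

$$T_\alpha x=\mathcal P_{C(x)}[x-\alpha F(x)]=c(x)+\mathcal P_{C_0}[x-\alpha F(x)-c(x)].$$

We shall use the inequality

$$2\langle d-u,d-v\rangle\ge\|d\|^2-\|u\|^2-\|v\|^2,\tag{2.2}$$

whose two sides differ by $\|d-u-v\|^2$.

**Lemma 1.** *Under (H), $T_\alpha$ is Lipschitz with constant $\sqrt{l^2+q_\alpha^2}$, where*
$$q_\alpha=|1-m\alpha|+m\alpha q=\max\{|1-\alpha\mu|,|1-\alpha L|\}.$$
*In particular, (1.1) has a unique solution $x_*$.*

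*Proof.* Let $d,u,v$ be the increments of $T_\alpha$, $I-\alpha F$ and $c$ between points $x$ and $x'$. Firm nonexpansiveness of $\mathcal P_{C_0}$ gives $\langle d-u,d-v\rangle\le0$. Hence $\|d\|^2\le\|u\|^2+\|v\|^2$ by (2.2). By (2.1), $\|u\|\le q_\alpha\|x-x'\|$. Finally, $q_{1/m}=q$, so $T_{1/m}$ is a contraction. $\square$

The uniqueness threshold $l_*$ and its sharpness are due to Wachsmuth [13, Lemma 3.5, Theorem 3.7]. He states the result for gradients, but his proof uses only (1.2).

## 3. PROJECTION GRADIENT METHODS AND THEIR STEP SIZES

The continuous method is the Cauchy problem

$$x'(t)=a(t)\big(T_{\alpha(t)}x(t)-x(t)\big),\qquad x(0)=x_0,\tag{3.1}$$

where $a$ and $\alpha$ are positive and continuous. By Lemma 1 it has a unique global solution. Its iterative counterpart is the following.

**Algorithm 3.1**
*Data:* $x_0\in H$.
*Step 0:* Set $k=0$.
*Step 1:* Choose $\alpha_k>0$ and $0<h_k\le1$, and compute
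$$x_{k+1}=(1-h_k)x_k+h_kT_{\alpha_k}x_k.\tag{3.2}$$
*Step 2:* Increase $k$ by one and return to Step 1.

For a $\mu_0$-strongly monotone, $L_0$-Lipschitz operator, the classical analysis [10, 11] requires
$$l+\sqrt{1-2\alpha\mu_0+\alpha^2L_0^2}<1.$$
Conditions of this type are also used for relaxed, extragradient and inertial variants [1, 9, 12, 14]. Several of these results allow set-valued maps more general than moving sets, which we do not treat. Nesterov and Scrimali [10] reach the range $l<\mu_0/L_0$ by solving a sequence of auxiliary variational inequalities. A recent linearly convergent method for moving sets, based on progressive decoupling, is given in [6].

Lemma 1 shows that $T_\alpha$ is a contraction in the window

$$\frac{1-\sqrt{1-l^2}}{\mu}<\alpha<\frac{1+\sqrt{1-l^2}}{L}.\tag{3.3}$$

Thus (3.1) and (3.2) converge for steps varying arbitrarily in a compact part of (3.3), provided $\int_0^\infty a=\infty$ or $\sum h_k=\infty$, respectively. This already contains [5, Theorem 4]. Indeed, the hypotheses there say that $3s^2-2s+3l^2<0$ for $s=\alpha_k\mu$ and $s=\alpha_kL$, which implies $l^2+q_{\alpha_k}^2\le1-2l^2$.

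However, the window (3.3) shrinks to the point $1/m$ as $l\uparrow l_*$, and contractivity really fails below it. For $C_0=\mathbb R\times\{0\}$, $F=\mu I$ and $c(x)=(0,lx^1)$, we have $x_*=0$ and $T_\alpha(1,0)=(1-\alpha\mu,l)$. Small steps therefore require a different argument.

For a fixed set, Fukushima [4] showed that $T_\alpha x-x$ is a descent direction of a gap function at feasible points for every $\alpha$, when $F$ is smooth and strongly monotone. We take another route and test the projection inequality against an average of earlier points. This is the idea behind the multipliers of Zames and Falb [15], brought into optimization by Lessard, Recht and Packard [8]. We combine it with a matching inequality for $c$ and with a symmetry that exchanges small and large steps.

**Remark.** We compare our results with the hypotheses of [5, Theorem 3], but not with its exponent $(\mu-lL)^2-l^2L^2/4$. That exponent cannot hold for large $\mu$: when $C_0=\{0\}$ and $c=0$, the trajectory is $x_0\exp(-\int_0^t a)$. We make no claim about rapidly varying $\alpha(t)$ outside (3.3).

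## 4. MAIN RESULTS

For $\alpha>0$ put $A=m\alpha$. Let $\lambda=\lambda(\alpha)$ be the root in $(0,\min\{1,A\})$ of

$$\frac{l^2}{(1-\lambda)^2}+\frac{q^2}{(1-\lambda/A)^2}=1.\tag{4.1}$$

It exists and is unique, because the left side increases from $l^2+q^2<1$ to infinity on this interval. Directly from (4.1),

$$\big(1-\sqrt{l^2+q^2}\big)\min\{1,A\}\le\lambda<\min\{1-l,\ \alpha\mu\}.$$

Define

$$\bar\lambda=\min\Big\{\lambda,\frac12,\frac A2\Big\},\qquad M^2=\frac{5\max\{A,1/A\}}{l^2q^2}.$$

We always have $\bar\lambda\ge\lambda/2$. If $L\ge3\mu$ and $\alpha\le1/(2\mu)$, then $\alpha\mu\le\min\{1/2,A/2\}$, so $\bar\lambda=\lambda$.

**Theorem 1.** *Let (H) hold, and let $x(t)$ solve (3.1).*

*(i) For every constant step $\alpha>0$,*
$$\|x(t)-x_*\|\le M\exp\Big\{-\bar\lambda\int_0^ta(s)\,ds\Big\}\|x_0-x_*\|.$$

*(ii) There are $\delta,\sigma>0$, depending only on $l$ and $q$, with the following property. If $\alpha\in C^1$, $|\alpha'|\le\delta a\alpha$, and $m\alpha(t)-1$ does not change sign, then*
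$$\|x(t)-x_*\|^2\le M_0\exp\Big\{-\sigma\int_0^ta(s)\min\{1,m\alpha(s)\}\,ds\Big\}\|x_0-x_*\|^2,$$
*where $M_0$ depends only on $l$, $q$ and $m\alpha(0)$.*

We shall derive Theorem 1 from its iterative version.

**Theorem 2.** *Let (H) hold, and let $(x_k)$ be generated by (3.2) with $0<h_k\le1$ and $h_k\alpha_k\le1/m$.*

*(i) If $\alpha_k\equiv\alpha$, then*
$$\|x_k-x_*\|^2\le M^2\prod_{j<k}(1-h_j\lambda)\,\|x_0-x_*\|^2.\tag{4.2}$$
*If also $h_k\equiv h$, then*
$$\|x_k-x_*\|\le M(1-h\bar\lambda)^k\|x_0-x_*\|.\tag{4.3}$$

*(ii) There are $\delta,\sigma\in(0,1]$, depending only on $l$ and $q$, with the following property. If $|\ln(\alpha_{k+1}/\alpha_k)|\le\delta h_k$ for all $k$, and $m\alpha_k-1$ does not change sign, then*
$$\|x_k-x_*\|^2\le M_0\prod_{j<k}\big(1-\sigma h_j\min\{1,m\alpha_j\}\big)\,\|x_0-x_*\|^2,$$
*where $M_0$ depends only on $l$, $q$ and $m\alpha_0$.*

*Proof.* **Step 1: a symmetric form of the method.** Put $e_k=x_k-x_*$, $A_k=m\alpha_k$ and $y_*=x_*-c(x_*)$. The maps

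$$B_1(e)=c(x_*+e)-c(x_*),\qquad B_2(e)=e-\frac{F(x_*+e)-F(x_*)}m$$

vanish at $0$ and are Lipschitz with constants $l$ and $q$, respectively. Define

$$\Phi(y)=\begin{cases}\langle F(x_*),y\rangle/m,&y_*+y\in C_0,\\ +\infty,&\text{otherwise.}\end{cases}$$

This function is convex and lower semicontinuous. By (1.1), $\Phi\ge0=\Phi(0)$.

Let $v_k=T_{\alpha_k}x_k-x_k$ and

$$y_k=v_k+e_k-B_1(e_k),\qquad p_k=v_k/A_k+e_k-B_2(e_k).$$

Then $y_*+y_k=T_{\alpha_k}x_k-c(x_k)$. The characterization of the projection gives $-v_k-\alpha_kF(x_k)\in N_{C_0}(y_*+y_k)$. Dividing by $A_k$ and adding $F(x_*)/m$, we obtain $-p_k\in\partial\Phi(y_k)$. Consequently,

$$\begin{gathered}e_{k+1}-e_k=h_k\big(y_k+B_1(e_k)-e_k\big)=h_kA_k\big(p_k+B_2(e_k)-e_k\big),\\ -p_k\in\partial\Phi(y_k).\end{gathered}\tag{4.4}$$

From now on we use only (4.4) and the properties of $B_1,B_2,\Phi$ just listed.

Let $\Psi(p)=\Phi^*(-p)$, where $\Phi^*$ is the convex conjugate. Then $\Psi$ is convex and lower semicontinuous, $\Psi\ge0=\Psi(0)$, and $-y_k\in\partial\Psi(p_k)$. So (4.4) keeps its form under the exchange

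$$(h_k,A_k,y_k,p_k,B_1,B_2,l,q,\Phi)\longmapsto(h_kA_k,1/A_k,p_k,y_k,B_2,B_1,q,l,\Psi).$$

This exchange preserves the conditions $h_k\le1$ and $h_kA_k\le1$. It replaces $\lambda,\bar\lambda$ by $\lambda/A,\bar\lambda/A$. It therefore leaves $h_k\lambda$, $h_k\bar\lambda$, $h_k\min\{1,A_k\}$ and $M$ unchanged. If $A_k\ge1$, it also preserves the variation bound in (ii), since $h_k\le h_kA_k$.

Hence it suffices to treat the case $A_k\le1$ for all $k$. In (ii) we then take the smaller values of $\delta$ and $\sigma$ obtained for $(l,q)$ and $(q,l)$.

**Step 2: the basic inequality.** Within one iteration we write $h=h_k$ and $A=A_k$. Put $c_k=B_1(e_k)$ and introduce

$$z_0=0,\qquad z_{k+1}=(1-h)z_k+hy_k,\qquad b_k=e_k-z_k.$$

By induction, $\Phi(z_k)$ is finite. Define further

$$d_k=p_k+B_2(e_k),\qquad r_k=c_k+\frac{c_{k+1}-c_k}{hA},$$

$$g_k=\frac{c_k-(1-A)b_k}{A},\qquad g_k^+=\frac{c_{k+1}-(1-A)b_{k+1}}{A}.$$

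From (4.4) and these definitions we get four convex combinations:

$$\begin{aligned}e_{k+1}&=(1-hA)e_k+hA\,d_k,& c_{k+1}&=(1-hA)c_k+hA\,r_k,\\ b_{k+1}&=(1-h)b_k+h\,c_k,& g_k^+&=(1-h)g_k+h\,r_k.\end{aligned}\tag{4.5}$$

Also, (4.4) gives $y_k=Ad_k+(1-A)e_k-c_k$, so

$$y_k-(1-A)z_k=A(d_k-g_k).$$

Apply the subgradient inequality at $y_k$ with the test point $(1-A)z_k$. Since $\Phi(0)=0$,

$$\Phi(y_k)+A\langle d_k-B_2(e_k),\,d_k-g_k\rangle\le\Phi\big((1-A)z_k\big)\le(1-A)\Phi(z_k).$$

Combining this with (2.2) and $\Phi(z_{k+1})\le(1-h)\Phi(z_k)+h\Phi(y_k)$, we find

$$2\Phi(z_{k+1})\le2(1-hA)\Phi(z_k)+hA\big(q^2\|e_k\|^2+\|g_k\|^2-\|d_k\|^2\big).\tag{4.6}$$

Next, let $S_k=l^2\|e_k\|^2-\|c_k\|^2\ge0$. Apply the identity
$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2$$
with $t=hA$ to the first line of (4.5). The bound $\|c_{k+1}-c_k\|\le l\|e_{k+1}-e_k\|$ says that $\|r_k-c_k\|\le l\|d_k-e_k\|$. Therefore

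$$S_{k+1}\le(1-hA)S_k+hA\big(l^2\|d_k\|^2-\|r_k\|^2\big).\tag{4.7}$$

For a fixed $\gamma>0$ put $R_k=2\Phi(z_k)+\gamma S_k\ge0$. Inequalities (4.6) and (4.7) give

$$R_{k+1}\le(1-hA)R_k+hA\Big[q^2\|e_k\|^2-(1-\gamma l^2)\|d_k\|^2+\|g_k\|^2-\gamma\|r_k\|^2\Big].\tag{4.8}$$

The initial values satisfy

$$R_0\le\gamma l^2\|e_0\|^2,\qquad b_0=e_0,\qquad\|g_0\|\le2\|e_0\|/A_0.\tag{4.9}$$

**Step 3: constant step size.** In this case $g_k^+=g_{k+1}$. Fix $\nu\in(0,\lambda]$ and put

$$\omega_1=1-\nu,\qquad\omega_2=1-\nu/A,\qquad\gamma=\omega_1^{-2},\qquad\rho_k=1-h_k\nu.$$

By (4.1), $\gamma l^2+q^2\omega_2^{-2}\le1$.

For $t,\omega\in(0,1]$ and $\rho=1-t+t\omega$, the Cauchy–Schwarz inequality gives

$$\rho^{-1}\|(1-t)u+tv\|^2\le(1-t)\|u\|^2+\frac t\omega\|v\|^2=\rho\|u\|^2+t\omega\big(\omega^{-2}\|v\|^2-\|u\|^2\big).$$

Apply this to $e_{k+1}$ with $(t,\omega)=(h_kA,\omega_2)$, and to $g_{k+1}$ with $(t,\omega)=(h_k,\omega_1)$. In both cases $\rho=\rho_k$. For

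$$X_k=\frac{q^2}{\omega_2}\|e_k\|^2+\frac A{\omega_1}\|g_k\|^2$$

we obtain

$$\rho_k^{-1}X_{k+1}\le\rho_kX_k+h_kA\Big[q^2\omega_2^{-2}\|d_k\|^2-q^2\|e_k\|^2+\gamma\|r_k\|^2-\|g_k\|^2\Big].$$

The sum of this bracket and the bracket in (4.8) is nonpositive. Thus

$$\rho_k^{-1}X_{k+1}+R_{k+1}\le\rho_kX_k+(1-h_kA)R_k.\tag{4.10}$$

Moreover, $X_k\ge q^2\|e_k\|^2$. By (4.9) and $\omega_1>l$,

$$X_0+R_0\le\Big(1+\frac4{Al}\Big)\|e_0\|^2\le q^2M^2\|e_0\|^2.$$

Take $\nu=\lambda$. Since $1-h_kA\le\rho_k\le1$, (4.10) implies $X_{k+1}+R_{k+1}\le\rho_k(X_k+R_k)$. This proves (4.2).

If $h_k\equiv h$, take $\nu=\bar\lambda$ and write $\rho=1-h\bar\lambda$. Then $\rho^2\ge1-2h\bar\lambda\ge1-hA$, and (4.10) implies
$$X_{k+1}+\rho R_{k+1}\le\rho^2(X_k+\rho R_k).$$
This proves (4.3).

**Step 4: variable step size.** Choose $\gamma>1$, and then $\varepsilon,\theta>0$, such that

$$\eta:=1-\gamma l^2>q^2+\varepsilon l^2,\qquad\frac{1+\theta}\gamma<1-\theta.$$

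Put

$$U_k=R_k+\eta\|e_k\|^2,$$
$$Y_k=A_k\big(\gamma\|g_k\|^2+\varepsilon\|b_k\|^2\big),\qquad Y_k^+=A_k\big(\gamma\|g_k^+\|^2+\varepsilon\|b_{k+1}\|^2\big).$$

By (4.5), (4.8) and convexity of the squared norm,

$$\begin{aligned}U_{k+1}&\le(1-hA)U_k+hA\big(q^2\|e_k\|^2+\|g_k\|^2-\gamma\|r_k\|^2\big),\\ Y_k^+&\le(1-h)Y_k+hA\big(\gamma\|r_k\|^2+\varepsilon l^2\|e_k\|^2\big).\end{aligned}\tag{4.11}$$

Let $\tau=A_{k+1}/A_k$. By the definitions,
$$A_{k+1}g_{k+1}=A_kg_k^++(A_{k+1}-A_k)b_{k+1}.$$
Hence the pair $\sqrt{A_{k+1}}\,(\sqrt\gamma\,g_{k+1},\sqrt\varepsilon\,b_{k+1})$ is the image of $\sqrt{A_k}\,(\sqrt\gamma\,g_k^+,\sqrt\varepsilon\,b_{k+1})$ under the matrix

$$\begin{pmatrix}\tau^{-1/2}&\sqrt{\gamma/\varepsilon}\,(\tau^{1/2}-\tau^{-1/2})\\0&\tau^{1/2}\end{pmatrix}.$$

This matrix is smooth in $\ln\tau$ and equals the identity at $\tau=1$. For $|\ln\tau|\le1$, its squared norm is therefore at most $1+K|\ln\tau|$, with $K=K(\gamma,\varepsilon)>0$.

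Take $\delta=\min\{1,\theta/K\}$. Then $Y_{k+1}\le(1+\theta h)Y_k^+$, so

$$Y_{k+1}\le(1-h+\theta h)Y_k+(1+\theta)hA\big(\gamma\|r_k\|^2+\varepsilon l^2\|e_k\|^2\big).$$

Divide by $1+\theta$ and add the first line of (4.11). The terms with $r_k$ cancel. Let $V_k=U_k+Y_k/(1+\theta)$. Using $\|e_k\|^2\le U_k/\eta$ and $A\|g_k\|^2\le Y_k/\gamma$, we get

$$V_{k+1}\le\Big[1-hA\Big(1-\frac{q^2+\varepsilon l^2}\eta\Big)\Big]U_k+\Big[1-h\Big(1-\theta-\frac{1+\theta}\gamma\Big)\Big]\frac{Y_k}{1+\theta}.$$

Let $\sigma>0$ be the smaller of the two numbers in round brackets. Since $A_k\le1$, we have $V_{k+1}\le(1-\sigma h_kA_k)V_k$. Finally, $V_k\ge\eta\|e_k\|^2$, and (4.9) gives $V_0\le(1+\varepsilon+4\gamma/A_0)\|e_0\|^2$. This proves (ii). $\square$

*Proof of Theorem 1.* The change of time $s=\int_0^ta$ reduces (3.1) to the case $a\equiv1$. In part (ii) it turns the hypothesis into $|(\ln\alpha)'|\le\delta$.

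Fix a time $s$ and apply (3.2) with $h=s/n$ and $\alpha_k=\alpha(kh)$ for $k\le n$. This is the Euler scheme for (3.1). The right side of (3.1) is continuous, and it is Lipschitz in $x$ uniformly on $[0,s]$. Hence $x_n\to x(s)$ as $n\to\infty$.

For large $n$, the hypotheses of Theorem 2 hold up to index $n$, and its constants do not depend on $h$. Passing to the limit in (4.3) gives (i). Passing to the limit in Theorem 2(ii) gives (ii). $\square$

**Corollary.** *Under (H), the method $x_{k+1}=\mathcal P_{C(x_k)}[x_k-\alpha_kF(x_k)]$ converges strongly to $x_*$ from every starting point in each of the following cases:*

*(a) $\alpha_k\equiv\alpha$ with $0<\alpha<(1+\sqrt{1-l^2})/L$, in which case the convergence is linear;*

*(b) $\alpha_k\to0$, $\alpha_{k+1}/\alpha_k\to1$ and $\sum\alpha_k=\infty$, for instance $\alpha_k=(k+1)^{-1/2}$.*

*Proof.* In (a), use (4.3) for $\alpha\le1/m$. Larger steps lie in the window (3.3). In (b), the hypotheses of Theorem 2(ii) hold from some index on. $\square$

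It remains to examine how far these results can be improved.

**Theorem 3.** *The following statements hold in $H=\mathbb R^2$.*

*(i) For all $m,l,q$ as in (H) and every constant $\alpha>0$, there are a problem satisfying (H) and a point $x_0\ne x_*=0$ such that*
$$x(t)=\exp\Big\{-\lambda\int_0^ta\Big\}x_0,\qquad x_k=\prod_{j<k}(1-h_j\lambda)\,x_0.$$
*Thus the rates in Theorem 1(i) and (4.3) are exact whenever $\bar\lambda=\lambda$, and $\bar\lambda$ is always at least half of the best possible value.*

*(ii) For all $m>0$, $q\in(0,1)$ and $\alpha>1/m$, there are $l$ and a problem satisfying (H) for which (3.2), with $h_k=1$ and $\alpha_k\equiv\alpha$, has a cycle of length two.*

*(iii) There is a problem satisfying (H) for which (3.2), with $h_k=1$ and periodic steps $\alpha_k\in(0,1/m]$, has a cycle of length three.*

*Proof.* In (i) and (ii), take $C_0=\mathbb R\times\{0\}$. Then $T_\alpha x=(x^1-\alpha F^1(x),\,c^2(x))$. Given a unit vector $w$, let $J$ be an orthogonal reflection with $Jw=(1,0)$.

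(i) By (4.1), the vector
$$w=\Big(\frac q{1-\lambda/A},\ \frac l{1-\lambda}\Big)$$
has norm one. Put $F=m(I-qJ)$ and $c(x)=(0,l\langle w,x\rangle)$. Then $T_\alpha$ is linear and
$$T_\alpha w=\big(w^1-A(w^1-q),\ l\big)=(1-\lambda)w.$$
Take $x_0=w$.

(ii) Since $A>1$, we have $|2-A|<A$. Choose $w^1\in(q,1)$ so close to $q$ that $q'=(2-A)w^1/A$ satisfies $|q'|\le q$. Put
$$l=w^2=\sqrt{1-(w^1)^2},\qquad F=m(I+q'J),\qquad c(x)=(0,-l\langle w,x\rangle).$$
Then (H) holds, $T_\alpha$ is linear, and $T_\alpha w=-w$.

(iii) Take $C_0=[0,\infty)\times\{0\}$, $F(x)=x+(9,0)$, $m=1$, $q=0.1$ and $l=0.96$. Define

$$u_0=(1,6),\qquad u_1=(0,0),\qquad u_2=(-8,5),$$
$$c(u_0)=(-5,0),\qquad c(u_1)=u_2,\qquad c(u_2)=u_0.$$

The three ratios $\|c(u_i)-c(u_j)\|^2/\|u_i-u_j\|^2$ are $34/37$, $82/89$ and $72/82$, all smaller than $l^2=0.9216$. By Kirszbraun's theorem [7], $c$ extends to an $l$-Lipschitz map of $\mathbb R^2$. Hence (H) holds. Here

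$$T_\alpha x=\big(\max\{c^1(x),\ x^1-\alpha(x^1+9)\},\ c^2(x)\big).$$

It follows that $T_{1/10}u_0=u_1$, $T_1u_1=u_2$ and $T_1u_2=u_0$. $\square$

If $l^2+q^2=1$, the construction in (i) with $\lambda=0$ has a line of solutions, in agreement with [13, Theorem 3.7]. Part (ii) shows that, for $h_k=1$, the bound $\alpha\le2/(L+\mu)$ is the largest one valid for all $l<l_*$. Part (iii) shows that the restriction on the variation of the steps in Theorem 2(ii) cannot simply be dropped.

## CONCLUSION

For moving sets and operators satisfying (1.2), gradient projection converges up to the uniqueness threshold $l_*$, including at step sizes for which the iteration map is not a contraction. The continuous method admits every constant step. The iterative method admits every constant step up to $2/(L+\mu)$, as well as slowly vanishing, non-summable steps. For constant parameters, the exponent $\bar\lambda$ is optimal when $\bar\lambda=\lambda$ and within a factor of two of optimal otherwise. We have not determined the exact exponent when $\bar\lambda<\lambda$, nor whether the results extend to set-valued maps that are not translations of a fixed set.
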